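# Noise sources can make kernel-based gene prioritization optimal

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** De Bie *et al.* (2007) rank candidate disease genes with a hard-margin novelty detector whose kernel weights are learned from the known disease genes. They test its robustness by adding data sources of pure noise. We ask which ranking the method converges to when this experiment is continued, with more and more training genes and noise sources.

**Results:** Assume bounded, genome-centered kernels, a bounded positive density of the genome with respect to the disease genes, and real data sources rich enough to approximate every function. With $n$ training genes, add $L$ independent, identically distributed noise sources. If the weights are at least partly learned, $L/n\to\infty$ and $\log L=o(n)$, then the area under the ROC curve converges to the best possible value. The total weight of the real sources nevertheless tends to zero. The same noise reduces uniform weighting to random guessing. For noise kernels of finite rank, each of the three conditions is necessary for the guarantee.

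## 1 INTRODUCTION

Gene prioritization orders a list of candidates so that those most likely to cause a disease are examined first. Usually the only labeled examples are known disease genes, the *training genes*, each described by several data sources.

The method of De Bie *et al.* (2007) represents the sources by kernels and centers these on the genome. It then selects the convex combination in which a hyperplane separates the training genes from the origin with the largest margin. A lower bound $\mu_{\min}$ on the weights interpolates between free tuning and uniform weighting.

Their Table 3 reports the effect of adding 4, 8 or 16 noise sources. Every variant gets worse, and uniform weighting suffers most. One would expect more noise to do more harm. We show that, for learned weights, the trend can reverse completely.

### 1.1 Formal problem setting

Let $x$ denote the real data on a gene. It has distribution $Q$ over the genome and $P$ over the disease genes. We assume *overlap*: the density $r=dQ/dP$ exists, and is positive and bounded. Disease genes are thus enriched in some regions but can occur anywhere.

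The $n$ training genes are drawn independently from $P$. For a trained score $f$, let $\mathrm{AUC}(f)$ be the probability that a new disease gene outranks a random gene, with ties counted as one half. Using primes for a second, independent disease gene,

$$\mathrm{AUC}(f)=\tfrac12+\tfrac14\,E\big[(r'-r)\,\mathrm{sign}(f-f')\big].\tag{1}$$

The best possible value, $\mathrm{AUC}^\star$, is attained by ranking according to the likelihood ratio $1/r$. We call the method *consistent* if $\mathrm{AUC}(f)\to\mathrm{AUC}^\star$ in probability as $n\to\infty$.

### 1.2 Kernel learning and irrelevant features

Margin bounds for learned kernels (Lanckriet *et al.*, 2004; De Bie *et al.*, 2007; Cortes *et al.*, 2010) charge a price for each extra kernel. They do not identify the limiting ranking.

After centering, the single-kernel dual problem is a form of kernel mean matching (Huang *et al.*, 2007). Explicitly regularized relatives of that procedure estimate density ratios consistently (Kanamori *et al.*, 2012). The method studied here has no slack variables and no regularization parameter to shrink with $n$.

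The closest results concern benign overfitting, where irrelevant features act as a regularizer (Bartlett *et al.*, 2020). Shamir (2022) and Zhou *et al.* (2022) show that such features can drive a Euclidean maximum-margin linear classifier to the minimizer of a squared hinge loss.

Kernel learning has an $\ell_1$ geometry instead, which Wang *et al.* (2022) treat for regression and Stojanovic *et al.* (2022) for two-class classification. For noisy labels, the latter obtain sharp rates with a sparse linear signal and between $Cn$ and $\exp(cn^{1/5})$ isotropic Gaussian features. They name Gaussianity as a major limitation of their analysis.

### 1.3 Results

We determine the limits of the score, the margin and the total weight of the real sources. The signal is nonparametric and only positive examples are labeled. The noise kernels are arbitrary bounded kernels, possibly of infinite rank, and their number may grow at any rate that is superlinear and subexponential in $n$. For noise of finite rank we prove that this range is exact.

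The proof replaces Gaussian comparison by a sampling argument and a change of measure. We do not obtain convergence rates.

## 2 DATA FUSION WITH NOISE SOURCES

### 2.1 The kernels

There are $m$ fixed real kernels, with feature maps $\phi=(\phi_1,\dots,\phi_m)$ centered so that $E_Q\phi=0$. The normalizing constants $\beta_j$ of De Bie *et al.* are absorbed into the features. All feature spaces are separable Hilbert spaces.

Each of $L=L_n$ noise sources supplies $q$ kernels, which may depend on one another. Source $l$ assigns to each gene a copy $\xi_l$ of a fixed, centered, nonzero random feature vector $\xi=(\xi^1,\dots,\xi^q)$. The copies are independent across genes and sources, and independent of $x$ and of disease status.

We assume $\|\phi\|,\|\xi\|\le\kappa$. Let $\sigma^2$ be the largest eigenvalue among the covariance operators of $\xi^1,\dots,\xi^q$. The noise has *finite rank* if $\xi$ is finite-dimensional.

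This covers the normalized linear kernel and the two RBF kernels that De Bie *et al.* compute from 10-dimensional Gaussian vectors, provided the widths are held fixed.

### 2.2 The method

Put $N=m+qL$, list all feature maps as $\Phi_1,\dots,\Phi_N$ with the real ones first, and write $z_i$ for training gene $i$ together with its noise. Set $\mu_{\min}=\theta/N$ for a fixed $\theta\in[0,1]$. The three variants of De Bie *et al.* are $\theta=0,\frac12,1$. The method solves

$$M^2=\max_{\mu_j\ge\theta/N}\ \min_{\alpha}\ \sum_{j=1}^N\mu_j\|u_j\|^2,\qquad u_j=\sum_{i=1}^n\alpha_i\Phi_j(z_i),\tag{2}$$

over probability vectors $\mu$ and $\alpha$. We allow any measurable choice of saddle point. The score is

$$f=\frac1M\sum_j\mu_j\langle u_j,\Phi_j\rangle,$$

with $f=0$ if $M=0$. It satisfies $f(z_i)\ge M$ for all $i$.

### 2.3 What the real sources can express

Let $\mathcal F$ be the closure in $L^2(P)$ of the functions $c+\langle h,\phi\rangle$. Let $a$ be the orthogonal projection of $r$ onto $\mathcal F$, and put $A^2=E_Pa^2$. Then

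$$E_Pa=1,\qquad E_P[a\phi]=0,\qquad A\ge1.\tag{3}$$

We call the real kernels *rich* if $\mathcal F=L^2(P)$, in which case $a=r$. This holds, for example, if one of them is a centered RBF kernel on all of $x\in\mathbb R^d$.

## 3 STATISTICAL GUARANTEES

All three results are proved in the Supplement.

### 3.1 The limiting ranking

**THEOREM 1.** *Assume that $a$ is positive and bounded, as it is for rich kernels. Let*

$$\theta<1,\qquad L/n\to\infty,\qquad \log L=o(n).\tag{4}$$

*Then the following limits hold in probability.*

1. *For an independent test gene from $P$ or $Q$, $\ f/M\to1-a(x)/A^2$.*
2. *The weights of the real kernels satisfy $\mu_1+\dots+\mu_m\to0$.*
3. *The margin satisfies $nM^2/\log(L/n)\to2(1-\theta)\sigma^2A^2$.*

The mechanism is as follows. The optimizer uses noise to lift each training gene to the hyperplane. With enough sources to choose from, the cost of doing so is proportional to the Euclidean norm of the required lifts. The real sources are then used to minimize that norm, which by (3) is smallest when the lifts are proportional to $a$. The selected noise is spread over so many sources that it averages out on a new gene.

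For rich kernels $A^2=1+\chi^2(Q\|P)$, so the rescaled margin estimates a divergence between the genome and the disease genes.

### 3.2 The exact amount of noise

Learning the weights is essential.

**PROPOSITION 2.** *If $\theta=1$ and $L/n\to\infty$, then $\mathrm{AUC}(f)\to\frac12$ in probability.*

For noise of finite rank, the other two conditions cannot be weakened either.

**THEOREM 3.** *Fix $\theta$, the sequence $L_n$ and the noise distribution. Under (4), the method is consistent for every overlapping pair $P,Q$ with rich real kernels. If the noise has finite rank and (4) fails, the method is inconsistent for some such problem with a single real kernel of unit trace.*

## 4 CONSEQUENCES FOR GENE PRIORITIZATION

### 4.1 The method without noise

Without noise, the method can be inconsistent even when its margin is always positive. Let $Q$ be uniform on the circle $\mathbb R/\mathbb Z$, and let $P$ have density $p=\frac32$ on one half and $p=\frac12$ on the other. Use the kernel $k(x,y)=1-6t(1-t)$, where $t$ is the fractional part of $x-y$. It is centered, and it is rich because all its nonconstant Fourier coefficients are positive.

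Let $D_-(x)$ and $D_+(x)$ be the distances from $x$ to the nearest training genes on either side. Let $\alpha_i$ be half the sum of the two gaps adjacent to $x_i$. The functions $\sum_i\alpha_ik(x,x_i)$ and $-6D_-D_+$ both have second derivative $12-12\sum_i\alpha_i\delta_{x_i}$, so they differ by a constant. All training genes therefore get equal scores, and $\alpha$ is optimal.

Genes are thus ranked by the smallness of $D_-D_+$. For two test genes, the quantities $n^2p^2D_-D_+$ converge to independent products of two standard exponential variables. A pair from different halves is misordered with a probability that has a positive limit. Adding noise as in (4) removes this loss.

### 4.2 How sources are fused

The limit in Theorem 1 depends on the real kernels only through $\mathcal F$. Rescaling or duplicating them does not affect it.

Suppose that $x=(x_1,\dots,x_m)$ has independent coordinates under both $P$ and $Q$, and that $\phi_j$ depends only on $x_j$ and is rich for it. Write $r_j=dQ_j/dP_j$. Projecting $r=\prod_jr_j$ onto the additive functions gives $a=1+\sum_j(r_j-1)$.

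If this function is positive and (4) holds, the limiting ranking is by the *harmonic mean* of the likelihood ratios $1/r_j$. The optimal ranking is by their product. The two can disagree, as they do on $(r_1,r_2)=(0.6,1.6)$ and $(1,1)$. Richness for each source separately is therefore not enough.

### 4.3 Weights and relevance

De Bie *et al.* close by asking whether the learned weights express the relevance of the kernels. Theorem 1 shows that they need not. The real sources determine the limiting ranking entirely, while the noise receives asymptotically all the weight.

## 5 CONCLUSIONS AND OUTLOOK

Under overlap and richness, a suitable amount of noise turns hard-margin data fusion into a consistent likelihood-ratio ranking, provided the weights are learned.

These results are asymptotic. They do not predict a gain from the at most 16 noise sources of the original experiments. Convergence rates, data-dependent kernel widths and unbounded density ratios are left open.

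## SUPPLEMENT: PROOFS

### S.1 Notation and standard tools

We write $P_n$ for the training average, and $P$ for the expectation over a new disease gene and its noise. The letters $c,C$ denote positive constants independent of $n$. "With high probability" means with probability tending to one. For a real number $y$, put $y_-=\max(-y,0)$.

We use the following facts (Boucheron *et al.*, 2013; Blumer *et al.*, 1989).

**(T1)** Let $\psi$ be 1-Lipschitz. Over a class of functions $g$, the suprema of $(P-P_n)\psi(g)$ and $(P_n-P)\psi(g)$ have expectation at most twice the Rademacher complexity $E\sup_g n^{-1}\sum_i\pm g(z_i)$. If $0\le\psi\le1$, each exceeds its mean by $\delta$ with probability at most $e^{-2n\delta^2}$.

**(T2)** For $L$ independent, identically distributed points in $\mathbb R^n$, the empirical frequencies of halfspaces have expected uniform error $O(\sqrt{n/L})$. If $L\ge Cnp^{-1}\log(2/p)$, then with probability at least $1-e^{-n}$ every halfspace of probability at least $p$ contains one of the points.

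**(T3)** If $EY=0$ and $EY^4\le C(EY^2)^2$, then $Y\ge c\sqrt{EY^2}$ with probability at least $c$, where $c$ depends only on $C$. This is the Paley–Zygmund inequality for the positive part of $Y$.

For a vector with one block per kernel, $|\cdot|$ is the sum of the block norms and $\|\cdot\|$ is the Hilbert norm. Let $\Gamma$ be the covariance operator of $\xi$. In the feature space of one noise source, put

$$U=\{e:|e|\le1\},\qquad \rho(e)=\langle e,\Gamma e\rangle/\sigma^2.$$

The maximum of $\rho$ on $U$ is 1, attained at a top eigenvector $e^\star$ of a single block. The cumulant function satisfies

$$\Lambda(y):=\log Ee^{\langle y,\xi\rangle}\le\tfrac12e^{\kappa\|y\|}\langle y,\Gamma y\rangle.\tag{5}$$

Sections S.2 and S.3 assume (4). Put

$$\lambda=\sqrt{2\log(L/n)},\qquad R=\frac{\sqrt n}{\sigma\lambda A},$$

so that $\lambda\to\infty$, $\lambda=o(\sqrt n)$ and $R\to\infty$. Fix $T\ge1$ with $a\le T$. For noise coefficients $v=(v_1,\dots,v_L)$, define

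$$\eta_v=\sum_l\langle v_l,\xi_l\rangle,\qquad B(v)=\frac{\sigma\lambda|v|}{\sqrt n},\qquad S(v)^2=\sum_l\|\Gamma v_l\|^2.$$

We write $v_l=|v|\,p_le_l$, where $p$ is a probability vector and $|e_l|=1$. Finally, $\xi_{il}$ is the value of source $l$ on training gene $i$, and $h(x)=\langle h,\phi(x)\rangle$.

### S.2 Two lemmas on the noise

The first lemma says what the noise can fit. It follows the halfspace-depth approach of Dyer *et al.* (1992) and Hayakawa *et al.* (2023). Let $\zeta_l\in\mathbb R^n$ have coordinates $\langle e^\star,\xi_{il}\rangle/\sigma$.

**LEMMA 4.** *Fix $0<\varepsilon<1$. If deterministic vectors $y\in\mathbb R^n$ satisfy $\|y\|\le(1-\varepsilon)\lambda$ and $\|y\|_\infty\to0$, then $y\in\mathrm{conv}(\zeta_1,\dots,\zeta_L)$ with high probability.*

*Proof.* The coordinates of $\zeta_1$ are bounded and centered, with unit variance. Tilt coordinate $i$ exponentially so that its mean is $y_i$. The tilting parameter is $(1+o(1))y_i$, uniformly in $i$.

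Under the tilted law, the log-likelihood ratio has mean $(1+o(1))\|y\|^2/2$ and variance $O(\lambda^2)$. It is therefore at most $(1-\varepsilon)\lambda^2/2$ with high probability.

By (T3), every closed halfspace containing $y$ has tilted probability at least $c$. Its original probability is then at least $p=\frac c2e^{-(1-\varepsilon)\lambda^2/2}$. Since $L=ne^{\lambda^2/2}$, (T2) shows that with high probability every such halfspace contains some $\zeta_l$. No hyperplane can then separate $y$ from the convex hull. ∎

The second lemma says what the noise cannot fit. For a deterministic $b\in[-T,T]^n$, put

$$\|b\|_n^2=\frac1n\sum_ib_i^2,\qquad \tau_i=\frac{\lambda b_i}{\sigma\sqrt n},\qquad Y_l=\sum_i\tau_i\xi_{il}.$$

Then

$$P_n(b\eta_v)=B(v)\sum_lp_l\,\frac{\langle e_l,Y_l\rangle}{\lambda^2}.\tag{6}$$

**LEMMA 5.** *There are random integers $k_l\ge1$ with $E\sum_l(k_l-1)^2\le2ne^{-\lambda}$ such that, for large $n$, the following holds with probability at least $1-1/L$. For all $l$ and all $e\in U$,*

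$$\frac{\langle e,Y_l\rangle}{\lambda^2}\le\frac{1+\|b\|_n^2\rho(e)}2+T^2(k_l-1)\rho(e)+o(1).\tag{7}$$

*For each fixed integer $k\ge1$, all $l$ with $k_l=1$ and all $e\in U$,*

$$\frac{\langle e,Y_l\rangle}{\lambda^2}\le\frac1{2k}+\frac{k\|b\|_n^2\rho(e)}2+o(1).\tag{8}$$

*Moreover, there is a random $\Delta\ge0$ with $E\Delta=o(1)$ such that, for all $v$,*

$$B(v)\sum_lp_l(k_l-1)\rho(e_l)\le\Delta\,S(v).\tag{9}$$

*The $o(1)$ terms are deterministic and uniform in $b$.*

*Proof.* We use Gaussian smoothing as in Catoni and Giulini (2017). Assume $b\ne0$, and let

$$\Psi_{kl}(e)=k\langle e,Y_l\rangle-\sum_i\Lambda(k\tau_ie).$$

Then $E\exp\Psi_{kl}(e)=1$ for every $e$. On a finite-dimensional subspace, let $\gamma_e=N(e,\omega^2I)$. Jensen's inequality gives

$$\int\Lambda(k\tau_iy)\,d\gamma_e(y)\le\Lambda(k\tau_ie)+k^2\tau_i^2\omega^2\kappa^2/2.$$

The variational formula for relative entropy then gives, for $\|e\|\le1$,

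$$\Psi_{kl}(e)\le\log\int\exp(\Psi_{kl})\,d\gamma_0+\frac1{2\omega^2}+\frac{k^2\|\tau\|^2\omega^2\kappa^2}2.$$

Choose $\omega^{-2}=k\kappa\|\tau\|$ and let the subspace increase. By monotone convergence,

$$E\exp\sup_{\|e\|\le1}\Psi_{kl}(e)\le\exp(k\kappa\|\tau\|).$$

Since $\log L=o(\lambda\sqrt n)$, there are integers $\bar k\to\infty$ with $\bar k\lambda/\sqrt n\to0$ and $\bar k\lambda^2/\log L\to\infty$. Define

$$X_l=\max_{k\le\bar k}\Big[\sup_{\|e\|\le1}\Psi_{kl}(e)-k(\kappa\|\tau\|+1)\Big].$$

Then $E\exp X_l\le1$. By (5), for all $k\le\bar k$ and $e\in U$,

$$\langle e,Y_l\rangle\le X_l/k+O(\lambda)+(1+o(1))\,k\lambda^2\|b\|_n^2\rho(e)/2.\tag{10}$$

Let $k_l$ be the least positive integer with $X_l\le k_l(\lambda^2/2+\lambda)$. Markov's inequality gives $\Pr(k_l>j)\le e^{-j(\lambda^2/2+\lambda)}$. This proves the moment bound, and shows that $\max_lk_l\le\bar k$ with probability at least $1-1/L$. Now (10) gives (8), and with $k=k_l$ it gives (7).

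Finally, $|v_l|\rho(e_l)\le\|\Gamma v_l\|/\sigma^2$. The Cauchy–Schwarz inequality gives (9) with

$$\Delta=\frac\lambda\sigma\Big(\frac1n\sum_l(k_l-1)^2\Big)^{1/2},\qquad E\Delta=O(\lambda e^{-\lambda/2}).\qquad∎$$

### S.3 Proof of Theorem 1

**Step 1: the size of the solution.** Fix $0<\varepsilon<1$. Approximate $a/A^2$ in $L^2(P)$ by functions $c-h(x)$. By (3), $c=P[a(c-h)]$ tends to 1 along the approximation. After rescaling, we obtain a fixed bounded function $g_0=1-h_0$ with

$$1/A\le\|g_0\|_{L^2(P)}\le(1+\varepsilon)/A.$$

Condition on the $x_i$ and apply Lemma 4 to $(g_0(x_i))_i$, rescaled to length $(1-\varepsilon)\lambda$. With high probability there is a $v^0$ such that $h_0+\eta_{v^0}=1$ on every training gene and

$$|h_0|+|v^0|\le\Big(\frac{1+\varepsilon}{1-\varepsilon}+o_p(1)\Big)R.$$

Let $t=\max_j\|u_j\|$. Averaging the $n$ equalities with weights $\alpha_i$ gives $1\le t(|h_0|+|v^0|)$. Since $\varepsilon$ is arbitrary, $1/t\le(1+o_p(1))R$.

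Optimality of $\mu$ means that $\mu_j=\theta/N+(1-\theta)\nu_j$, where the probability vector $\nu$ is supported on $\{j:\|u_j\|=t\}$. Hence $M^2\ge(1-\theta)t^2$.

Split the coefficients $\mu_ju_j/M^2$ of $f/M$ into a *floor part* $w_j=\theta u_j/(NM^2)$ and a *free part* $(1-\theta)\nu_ju_j/M^2$. Denote the real and noise blocks of the free part by $h$ and $v$. Then

$$|h|+|v|\le\frac{\sqrt{1-\theta}}M\le(1+o_p(1))R.\tag{11}$$

The floor part satisfies $\|w\|^2\le1/(NM^2)=O_p(n/(\lambda^2L))$. Because the noise sources are independent and centered, $P|\langle w,\Phi\rangle|\le2\kappa\|w\|=o_p(1)$. By (T1),

$$E\sup_{\|w'\|\le1}P_n|\langle w',\Phi\rangle|\le2\kappa+2\kappa\sqrt{(L+1)/n},$$

so $P_n|\langle w,\Phi\rangle|=O_p(1/\lambda)$. The floor part is thus negligible on both training and test genes. With $D=h+\eta_v-1$, the margin constraints give

$$P_nD_-=o_p(1).\tag{12}$$

**Step 2: $S(v)$ is bounded in probability.** For any $(h',v')$, (3) and Jensen's inequality give

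$$P(h'+\eta_{v'})_-\ge\frac{P\big[a\,|h'+\eta_{v'}|\big]}{2T}\ge\frac{P|\eta_{v'}|}{2T}.$$

Symmetrization, Khintchine's inequality and Jensen's inequality give

$$P|\eta_{v'}|\ge c\Big(\sum_l\big(E|\langle v'_l,\xi\rangle|\big)^2\Big)^{1/2}\ge\frac c\kappa S(v').$$

For fixed $s$, consider the functions $h'+\eta_{v'}$ with $|h'|+|v'|\le2R$ and $S(v')\le s$. Apply (6), (7) and (9) with $b$ a vector of random signs. The Rademacher complexity of this class is at most

$$2R\kappa/\sqrt n+2/A+T^2s\,E\Delta+2R\kappa/L+o(1)\le2+o(1).$$

If $S(v)>s$, multiply $(h,v)$ by $s/S(v)$. With high probability the result belongs to the class. Its negative part has expectation at least $cs$, but training average $o_p(1)$ by (12). By (T1) and Markov's inequality, $\limsup_n\Pr(S(v)>s)\le C/s$.

**Step 3: the solution attains the bound of Lemma 5.** From now on let $b=a/A$, and apply Lemma 5 conditionally on the $x_i$, with $b_i=b(x_i)$. We have $\|b\|_n\to1$. By (3) and (11), $P_nb\to1/A$ and $P_n(bh)=O_p(R/\sqrt n)=o_p(1)$. Together with (12), this gives

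$$P_n(b\eta_v)=1/A+P_n(b|D|)+o_p(1).$$

On the other hand, (6), (7), (9) and Step 2 give

$$P_n(b\eta_v)\le B(v)\sum_lp_l\frac{1+\rho(e_l)}2+o_p(1),$$

while $B(v)\le1/A+o_p(1)$ by (11). Therefore, in probability,

$$B(v)\to1/A,\qquad\sum_lp_l\rho(e_l)\to1,\qquad P_n(b|D|)\to0.\tag{13}$$

The first limit says that $|v|/R\to1$. With (11), this proves part 3 of the theorem. It also proves part 2, since $\sum_{j\le m}\nu_j=|h|/(|h|+|v|)$. Because $b>0$, the last limit implies

$$P_n\min(1,|D|)=o_p(1).\tag{14}$$

Put $y_l=\langle e_l,Y_l\rangle/\lambda^2$. By (6), $\sum_lp_ly_l\to1$. By (7) and (9), $\sum_lp_l\max(y_l-1,0)\to0$. Hence $\sum_lp_l|y_l-1|\to0$ in probability.

**Step 4: reduction to few sources.** Fix $\delta>0$ and let $K=\lceil(2R\kappa/\delta)^2\rceil$. Then $K=o(n)$ and $K\lambda^2\le C_\delta n$. Fix $\varepsilon\le\min(\delta,\frac12)$ with $1/\varepsilon$ an integer and $5\varepsilon C_\delta\le\delta^2$. Define

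$$G=\{l:\ k_l=1,\ \rho(e_l)\ge1-\varepsilon,\ y_l\ge1-\varepsilon\}.$$

Where $\rho(e_l)\ge\frac12$, we have $|v_l|\le2\|\Gamma v_l\|/\sigma^2$. Summing over these sources gives $\sum|v_l|^2=O_p(1)$ and $\sum p_l^2=O_p(\lambda^2/n)$. Only $O_p(ne^{-\lambda})$ of them have $k_l>1$, and by Cauchy–Schwarz those carry $p$-mass $o_p(1)$. With Step 3,

$$p(G)=1-o_p(1),\qquad\sum_{l\in G}|v_l|^2=O_p(1).$$

Since $\Gamma$ is compact, there is a finite set $\mathcal N\subset U$ such that every $e\in U$ has an $\hat e\in\mathcal N$ with $\rho(e-\hat e)\le\varepsilon^2$. Apply (8) to $(e_l-\hat e_l)/2$ with $k=1/\varepsilon$. With high probability, every $l\in G$ satisfies

$$\langle\hat e_l,Y_l\rangle\ge(1-3\varepsilon)\lambda^2,\qquad1-2\varepsilon\le\langle e_l,\Gamma\hat e_l\rangle/\sigma^2\le1.\tag{15}$$

We now use Maurey's sampling argument (Pisier, 1981). Draw $K$ sources independently from $p$, let $n_l$ be their multiplicities, and put $\tilde v_l=|v|n_le_l/K$. At every gene, $\eta_{\tilde v}-\eta_v$ has mean zero and variance at most $\kappa^2|v|^2/K\le\delta^2$. Also, $\sum_G|\tilde v_l|^2$ has mean at most $\sum_G|v_l|^2+|v|^2/K$.

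By Markov's inequality, some draw keeps each of the following four quantities within five times its mean. With high probability, that draw satisfies

$$P_n|\eta_{\tilde v}-\eta_v|\le5\delta,\quad P|\eta_{\tilde v}-\eta_v|\le5\delta,\quad\sum_{l\notin G}n_l\le\varepsilon K,\quad\sum_{l\in G}|\tilde v_l|^2=O_p(1).\tag{16}$$

**Step 5: change of measure.** Choosing a source costs a factor of about $e^{\lambda^2/2}$ in a union bound. We recover that factor from the rarity of (15).

A *pattern* $\pi$ consists of:

- a set $J$ of sources, with positive multiplicities $n_l$ summing to $K$;
- a subset $J_1\subset J$ with $|J\setminus J_1|\le\varepsilon K$;
- a direction $\hat e_l\in\mathcal N$ for each $l\in J_1$.

The number of patterns with $|J|=j$ is at most

$$\binom Lj2^K(|\mathcal N|+1)^K\le e^{j\lambda^2/2}(en/K)^K2^K(|\mathcal N|+1)^K=e^{j\lambda^2/2+o(n)}.$$

Let $\tau(x)=\lambda b(x)/(\sigma\sqrt n)$. Define a law $P_\pi$ for one gene by keeping $x\sim P$ and giving each source $l\in J_1$, independently given $x$, the density

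$$\exp\big(\tau(x)\langle\hat e_l,\xi_l\rangle-\Lambda(\tau(x)\hat e_l)\big)\tag{17}$$

with respect to its original law. The other sources are unchanged.

Consider the functions $h'+\eta_{v'}$ with $|h'|\le2R$ and $|v'_l|\le2Rn_l/K$, where $n_l=0$ outside $J$. Their Rademacher complexity under $P_\pi$ is at most $4R\kappa/\sqrt n\to0$. Let $F_\pi$ be the event that one of them satisfies

$$(P_\pi-P_n)\min(1,|h'+\eta_{v'}-1|)>2\delta.$$

By (T1), for large $n$ this event has probability at most $e^{-2\delta^2n}$ when the training genes are drawn from $P_\pi$.

Let $E_\pi$ be the event that $\|b\|_n^2\le1+\varepsilon$ and $\langle\hat e_l,Y_l\rangle\ge(1-3\varepsilon)\lambda^2$ for all $l\in J_1$. On $E_\pi$, (5) shows that the log-likelihood ratio of the tilted training sample to the original one is at least

$$|J_1|\lambda^2(\tfrac12-4\varepsilon)\ge j\lambda^2/2-5\varepsilon K\lambda^2.$$

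Under the original law, therefore,

$$\Pr\Big(\bigcup_\pi E_\pi\cap F_\pi\Big)\le K\exp\big(5\varepsilon K\lambda^2-2\delta^2n+o(n)\big)\to0.$$

Take the pattern produced in Step 4, with $J_1=J\cap G$. With high probability $E_\pi$ holds, so $F_\pi$ fails. By (14) and (16),

$$P_\pi\min(1,|h+\eta_{\tilde v}-1|)\le7\delta+o_p(1).\tag{18}$$

**Step 6: removing the tilt.** The density (17) equals $1+\tau(x)\langle\hat e_l,\xi_l\rangle+O(\lambda^2/n)$, uniformly. Given $x$, we can therefore couple each tilted source with an untilted one, independently over $l$, so that they differ with probability $O(\lambda/\sqrt n)$.

Consider the tilted value of $\eta_{\tilde v}$ minus its untilted value. Its conditional variance is $O(\lambda/\sqrt n)\sum_G|\tilde v_l|^2=o_p(1)$. By (13), (15) and (16), its conditional mean is

$$\tau(x)\sum_{l\in J_1}\langle\tilde v_l,\Gamma\hat e_l\rangle+O(R\lambda^2/n)=b(x)/A+O(\varepsilon)+o_p(1),$$

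uniformly in $x$. Substituting into (18) and using (16),

$$P\min\big(1,\ |h+\eta_v+a/A^2-1|\big)\le12\delta+O(\varepsilon)+o_p(1).$$

The constant in $O(\varepsilon)$ does not depend on $\delta$, and $\delta$ is arbitrary. Since the floor part is negligible, part 1 follows for $P$. It follows for $Q$ because $r$ is bounded. ∎

### S.4 Proof of Proposition 2

Put $\bar u_l=\sum_i\alpha_i\xi_{il}$. The score is a multiple of a term bounded by $\kappa^2$, coming from the real sources, plus $\sum_l\langle\bar u_l,\xi_l\rangle$. On a new gene the summands are independent, centered and bounded by $\kappa^2$.

Let $e$ be a top unit eigenvector of $\Gamma$. By (T3) and (T2), with high probability every $\alpha$ has $\langle e,\bar u_l\rangle\ge c\|\alpha\|\ge c/\sqrt n$ for at least $cL$ sources. Then $M>0$, and the variance of the sum is at least a constant times $L/n\to\infty$.

The difference between the sums for two test genes is symmetric. By the Berry–Esseen theorem, it lies in $[-2\kappa^2,2\kappa^2]$ with vanishing probability. Hence $\mathrm{AUC}(f)\to\frac12$. ∎

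### S.5 Proof of Theorem 3

Under (4), Theorem 1 gives $\mathrm{sign}(f-f')\to\mathrm{sign}(r'-r)$ in probability on $\{r\ne r'\}$. Consistency follows from (1).

For the converse, take $x\in\{0,1\}$ and $0<s\le\frac14$, with

$$Q(1)=s,\qquad P(1)=2s,\qquad\phi(x)=\frac{x-s}{\sqrt{s(1-s)}}.$$

This kernel is rich and has unit trace, and $\mathrm{AUC}^\star>\frac12$. Write the full score as $Mf=\gamma(x-s)+\eta_v$. Project each $v_l$ onto the range of $\Gamma$, which almost surely changes no score. If $\eta,\eta'$ are the noise terms of two test genes, (1) gives

$$\mathrm{AUC}^\star-\mathrm{AUC}(f)\ge c\,\Pr(\eta'-\eta\ge\gamma\mid\text{training data}).\tag{19}$$

By finite rank and (T3), the contribution to $\eta'-\eta$ from any set $I$ of sources is at least $c\|v_I\|$ with probability at least $c$.

If (4) fails, one of the following cases holds along a subsequence.

*Case 1: $\theta=1$ and $L/n\to\infty$.* Apply Proposition 2.

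*Case 2: $L=O(n)$.* If $\gamma\le0$, which includes $M=0$, the probability in (19) is at least $\frac12$. Otherwise every training gene with $x_i=0$ has $\eta_v\ge\gamma s$. With $Z_l=n^{-1}\sum_i(1-x_i)\xi_{il}$, it follows that with high probability

$$\gamma s/3\le\sum_l\|v_l\|\,\|Z_l\|.$$

Second and fourth moments give $\sum_l\|Z_l\|^2=O_p(1)$ and $\max_l\|Z_l\|=o_p(1)$.

Order the sources by decreasing $\|v_l\|$ and deal them cyclically into $k$ groups $I_1,\dots,I_k$. Let $V=\sum_j\|v_{I_j}\|$. The $k$ largest norms sum to at most $V$, and the remaining coefficients have Hilbert norm at most $V/\sqrt k$. Thus

$$\gamma s/3\le V\big(o_p(1)+O_p(1)/\sqrt k\big).$$

For a large fixed $k$, we get $\gamma\le cV$ with probability at least $\frac12$. The groups are independent, so the probability in (19) is then at least $c^k$.

*Case 3: $\theta<1$ and $\log L\ge cn$.* Let $t_\ast=\min_\alpha\max_{j>m}\|u_j\|$, which depends only on the noise. Take any $d_n\to0$ with $nd_n^2\to\infty$. Apply Lemma 4 to the first $\lceil n\exp(nd_n^2)\rceil$ sources and to $y=(d_n,\dots,d_n)$. This gives $t_\ast\ge\sigma d_n$ with high probability. Since $d_n$ may decrease arbitrarily slowly, there is a $t_0>0$, independent of $s$, with $\Pr(t_\ast\ge t_0)\ge\frac34$ for large $n$.

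Let $\alpha^0$ solve (2) with $\phi$ replaced by zero, and let $M_0\le M$ be the resulting margin. As $\alpha^0$ is independent of the $x_i$,

$$E\Big|\sum_i\alpha_i^0\phi(x_i)\Big|\le E_P|\phi|\le4\sqrt s.$$

Choose $s$ so small that, with probability at least $\frac12$, this sum has absolute value at most $t_0/2$ and $t_\ast\ge t_0$. On that event, evaluating the optimal $\mu$ against $\alpha^0$ gives

$$M_0^2\le M^2\le M_0^2+\frac{t_0^2}{4N}-\frac34t_0^2\Big(\mu_1-\frac\theta N\Big).$$

Hence $\mu_1\le2/N$ and $\gamma=O(1/L)$. On the other hand,

$$\kappa\sqrt L\,\|v\|\ge\sum_l\langle v_l,\bar u_l\rangle=M^2-\mu_1\|u_1\|^2\ge(1-\theta)t_0^2-o(1).$$

So $\gamma=o(\|v\|)$, and the probability in (19) is bounded away from zero.

In each case the method is inconsistent. ∎
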